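\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\Err}{\mathcal E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On How Many Inputs Is a Wide Neural Network Gaussian?\\
The Exact Dependence on the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialised network of width $m$ approaches its Gaussian process limit on any fixed set of inputs. Much less is known when the number of inputs $n$ exceeds the width and their dimension is large. We study this regime in the quadratic Wasserstein distance per sample. For one hidden layer and \emph{every} input distribution on the unit ball, discrete or continuous, we give an explicit spectral formula for the distance. It is accurate to within $\eta$ outside $O(\eta^{-6})$ dyadic ranges of widths, with constants independent of the data and of the dimension. We then determine the worst case over all samples of size $n$. If $m^{(k+1)/k}\ll n\ll m^{k/(k-1)}$, the squared distance converges to twice the variance carried by the Hermite degrees above $k$. Between these critical exponents, the upper bound holds for all Lipschitz tensor programs with a Gaussian input layer and readout. In particular, a ReLU or $\tanh$ network of any fixed depth is asymptotically Gaussian on all samples of size $n$ if and only if $n\le m^{1+o(1)}$.
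\end{abstract}

\noindent\textbf{Keywords:} neural network Gaussian process, sample size, Wasserstein distance, Stein kernels

\section{Introduction}

Since the work of Neal \cite{Neal}, wide random networks have been analysed through their infinite-width limit, the neural network Gaussian process (NNGP). The limit exists for deep networks \cite{Lee,Matthews} and for the architectures described by tensor programs \cite{Yang}. Replacing a network by its NNGP in a learning problem means doing so on the entire data set. Data sets typically have more points than the network has neurons per layer, and they lie in a high-dimensional space. One therefore wants to know on which data sets the replacement is valid at a given width. Table~\ref{tab:related} summarises what is known.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Result}&\textbf{Network}&\textbf{Inputs}&\textbf{Range}&\textbf{Range proved sharp}\\
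\midrule
\cite{BT,Trevisan,Favaro}&deep&finite&fixed sample&--\\
\cite{AMT,Mosig}&tensor program&finite&fixed sample&--\\
\cite[Prop.~1]{WAG}&shallow&finite&kernel of bounded rank&--\\
\cite[Thm.~2.1]{Fang}&shallow, bounded $\phi$&any $n$ points&$n\ll m$&--\\
\cite{EMS,Klukowski}&shallow&sphere&$d$ small relative to $m$&--\\
\cite[Thm.~2]{WAG}&shallow, polynomial&compact&$d$ fixed&--\\
\midrule
Thm.~\ref{thm:formula}&shallow&any distribution&formula for the distance&yes\\
Thm.~\ref{thm:staircase}&shallow, degree $k$&any $n$ points&$n\ll m^{k/(k-1)}$&yes\\
Thm.~\ref{thm:deep}&tensor program&any $n$ points&$n\le m^{1+o(1)}$&yes, at every depth\\
\bottomrule
\end{tabular}
\caption{Ranges in which the Gaussian approximation is known to hold. Here $m$ is the width, $n$ the number of inputs and $d$ their dimension. The last three rows use the per-sample distance; several earlier rows use stronger metrics.}
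\label{tab:related}
\end{table}

\paragraph{Finite-Sample Convergence.}
On a fixed sample the Wasserstein distance is $O(m^{-1/2})$ \cite{BT}, and $O(m^{-1})$ if the kernels are non-degenerate \cite{Trevisan}. Quantitative bounds for tensor programs are given in \cite{AMT,Mosig}. Wiederhold, Ayday and Ghoshdastidar \cite{WAG} ask how such bounds depend on the sample, and propose to measure the error per input. They show that this error is $O(m^{-1/2})$ under an effective-rank condition, which forces the kernel matrix to have bounded rank. They leave open general activations, deeper networks and tensor programs.

For arbitrary samples, the strongest tool we know is the central limit theorem of Fang, Su, Wang and Wang \cite{Fang}, refined by Ruan \cite{Ruan}. For a shallow network with bounded activation, it bounds the squared error by $C\sum_i\min\{\Lambda_i,1/m\}\le Cn/m$, where the $\Lambda_i$ are the eigenvalues of the normalised kernel matrix. This gives up on every eigenvalue below $1/m$.

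\paragraph{Functional Convergence.}
The functional bounds of \cite{EMS,Klukowski,Favaro,WAG} do not involve $n$, but their constants depend on the domain and grow with its dimension. The closest to our method is that of Klukowski \cite{Klukowski}. He uses Stein kernels for uniform inputs on the sphere, and for an activation of fixed degree $k$ his proof yields a squared error of order $d^{k-1}/m$. The argument relies on spherical harmonics.

\begin{center}
\fbox{\parbox{0.94\textwidth}{Both lines of work give sufficient conditions: few significant kernel eigenvalues, or few input dimensions. To our knowledge, they do not decide whether a given large sample is one on which the network is Gaussian, nor how large a sample must be for the approximation to be able to fail.}}
\end{center}

\paragraph{Contribution.}
We answer both questions in the per-sample distance of \cite{WAG}. The answer involves two spectra, that of the kernel and that of the inputs. For a kernel eigenvalue $\Lambda$, call a principal direction of the inputs \emph{coarse} if its eigenvalue exceeds $m\Lambda$. For a shallow network we show that the part determined by the weights in the coarse directions is nearly uncorrelated with the NNGP under every coupling, and that the remaining part is nearly Gaussian. This gives a formula for the distance on every input distribution (Theorem~\ref{thm:formula}), which covers the finite-sample and the $L^2$ functional settings at once. The worst case over samples of size $n$ is a staircase with steps at $n=m^2,m^{3/2},m^{4/3},\dots$ (Theorem~\ref{thm:staircase}). Beyond a Gaussian input layer and readout, the upper bound uses only estimates at \emph{two} inputs. It therefore applies to general architectures and gives the sharp threshold $m^{1+o(1)}$ at every depth (Theorem~\ref{thm:deep}).

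Section~\ref{sec:prelim} introduces the networks and the spectral quantities. Section~\ref{sec:main} states the results and the lemmas behind them, and Section~\ref{sec:discussion} describes what remains open. The appendices complete the proofs.

\section{Preliminaries and notes on the sample spectrum}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean and Hilbert--Schmidt norms. Throughout, $\mu$ is a probability measure on the closed unit ball of $\R^d$; the customary factor $d^{-1/2}$ is absorbed into the inputs. The inner product of $L^2(\mu)$ is $\ip\cdot\cdot_\mu$, and $\norm Y_2^2=\E\ip YY_\mu$ for a random element $Y$. A kernel and its integral operator on $L^2(\mu)$ share a letter. Constants $C$ may depend on the activation, the variances and the architecture, but never on $m,n,d$ or $\mu$.

\subsection{Random networks and their Gaussian limit}

\begin{definition}[fully connected network]\label{def:fc}
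Fix $\sigma_w,\tau_a>0$ and $\sigma_b,\tau_c\ge0$. The network of width $m$ with $L$ hidden layers is
\[
g^1=\sigma_wWx+\sigma_bb^1,\qquad
g^{\ell}=\frac{\sigma_w}{\sqrt m}W^{\ell}\phi(g^{\ell-1})+\sigma_bb^{\ell},\qquad
f(x)=\frac{\tau_a}{\sqrt m}a^\top\phi(g^L)+\tau_cc,
\]
where $W\in\R^{m\times d}$ and all parameters are independent standard Gaussians. It is \emph{shallow} if $L=1$.
\end{definition}

\begin{assumption}[activation]\label{ass:act}
The function $\phi$ is absolutely continuous, and $|\phi'(z)|\le C(1+|z|)^q$ almost everywhere for some $q\ge1$.
\end{assumption}

Assumption~\ref{ass:act} is in force throughout. Our upper bounds apply to a wider class.

\begin{definition}[general network]\label{def:general}
A \emph{network} is a random function $f(x)=F(Wx)$ with $F(z)=\ip a{h(z)}$. Here $W\in\R^{m\times d}$ and $a$ are standard Gaussian, $h$ is a random map from $\R^m$ to a Euclidean space whose law does not depend on $d$, and the three are independent. We require that $h$ is locally Lipschitz and that $\norm{h(z)}+\norm{\nabla h(z)}$ is bounded by a polynomial in $\norm z$ times a random variable with all moments finite. Set
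\[
\widehat K(x,y)=\ip{h(Wx)}{h(Wy)},\qquad K_m(x,y)=\E\widehat K(x,y)=\E f(x)f(y),
\]
and let $G_m$ be the centred Gaussian process with covariance $K_m$. The \emph{fluctuation} of $f$ is
\[
\varepsilon(f)=\sup_d\ \sup_{0<\norm x,\norm y\le1}\max\bigl\{\Var\widehat K(x,y),\ \Var\ip{\nabla F(Wx)}{\nabla F(Wy)}\bigr\}.
\]
\end{definition}

An output bias is a constant coordinate of $h$, so Definition~\ref{def:fc} is a special case.

\begin{assumption}[two-point bounds]\label{ass:two}
A network is given for each $m$. In every dimension and for $\norm x,\norm y\le2$,
\[
K_m(x,x)\le C,\qquad \Var\widehat K(x,y)\le C/m,\qquad \E(f(x)-f(y))^2\le C\norm{x-y}^2,
\]
and $K_m(x,y)$ converges to a limit $K(x,y)$. The NNGP $G$ is the centred Gaussian process with covariance $K$.
\end{assumption}

A \emph{Lipschitz tensor program} starts from $Wx$ and finitely many independent standard Gaussian vectors in $\R^m$, and performs a fixed finite list of operations. Each operation either applies a Lipschitz function coordinatewise to earlier vectors, or multiplies an earlier vector by $U/\sqrt m$ or $U^\top/\sqrt m$. The matrix $U$ comes from a finite list of independent standard Gaussian $m\times m$ matrices and may be reused. If $v$ is the last vector, then $h=(\tau_av/\sqrt m,\tau_c)$. This class contains fully connected, residual and weight-tied networks with Lipschitz activations.

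\begin{proposition}\label{prop:examples}
Shallow networks satisfy Assumption~\ref{ass:two}, with $K_m=K$ and $\varepsilon(f)\le C/m$. Lipschitz tensor programs satisfy Assumption~\ref{ass:two}.
\end{proposition}

As in \cite{DFS}, we expand $z\mapsto F(rz)$ in orthonormal Hermite polynomials, with coefficients $\widehat F_\gamma(r)$. For unit vectors $u,v$, Mehler's formula gives
\begin{equation}\label{eq:series}
K_m(ru,r'v)=\sum_{p\ge0}\kappa^m_p(r,r')\ip uv^p,\qquad
\kappa^m_p(r,r')=\sum_{|\gamma|=p}\E\,\widehat F_\gamma(r)\widehat F_\gamma(r').
\end{equation}
Each $\kappa_p^m$ is a positive semi-definite kernel. Put $T^m_k(r)=\sum_{p>k}\kappa^m_p(r,r)$.

\begin{lemma}[passing to the limit kernel]\label{lem:limit}
Under Assumption~\ref{ass:two}, $K$ has an expansion of the form \eqref{eq:series} with coefficients $\kappa_p=\lim_m\kappa_p^m$. Its tails satisfy $T_k(r)=\lim_mT_k^m(r)$, and
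\[
T_k:=\sup_{0\le r\le1}T_k(r)\longrightarrow0\qquad(k\to\infty).
\]
For any finite set of radii, $G_m$ and $G$ can be coupled so that $\E(G_m(x)-G(x))^2\to0$, uniformly in $d$ and in the points $x$ whose norm lies in that set.
\end{lemma}

For a shallow network without biases, $T_k(r)=\tau_a^2\sum_{p>k}\hat\phi_p^2$, where the $\hat\phi_p$ are the Hermite coefficients of $z\mapsto\phi(\sigma_wrz)$.

\subsection{The per-sample Wasserstein distance}

\begin{definition}
We write $\W_\mu(f,G)=\inf\norm{f-G}_2$, with the infimum over all couplings. If $\mu$ is the empirical measure of $x_1,\dots,x_n$, with repetitions allowed, this is the per-sample distance $\W_{2,n}$ of \cite{WAG}:
\[
\W_\mu(f,G)^2=\inf\frac1n\sum_{i=1}^n\E\bigl(f(x_i)-G(x_i)\bigr)^2 .
\]
The \emph{worst-case error} $\Err(m,n)$ is the supremum of $\W_\mu(f,G)$ over all $d$ and all samples of at most $n$ points in the unit ball of $\R^d$.
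\end{definition}

\begin{remark}[couplings]
A coupling of $G$ with a function of the parameters extends, by conditioning, to a coupling of $G$ with the parameters themselves. We make this extension without comment.
\end{remark}

\subsection{The coarse variance and its data dependence}

Fix a network and a measure $\mu$. Let $\Lambda_i$ be the positive eigenvalues of $K_m$ on $L^2(\mu)$, with orthonormal eigenfunctions $e_i$. The coordinates $f_i=\ip f{e_i}_\mu$ are uncorrelated with variances $\Lambda_i$, and $f=\sum_if_ie_i$. Let $\lambda_1,\lambda_2,\dots$ be the positive eigenvalues of $\Sigma=\int xx^\top d\mu$. We also set $\lambda_0=1$, so that
\[
\sum_{j\ge0}\lambda_j\le2 .
\]
Let $P_t$ project onto the eigenspaces of $\Sigma$ with eigenvalue greater than $t$, and let $Q_t=I-P_t$. For $0\le t<1$ define
\begin{equation}\label{eq:Kt}
\F_t=\sigma(a,h,WP_t),\qquad K^{[t]}(ru,r'v)=\sum_{p\ge0}\kappa_p^m(r,r')\ip{P_tu}{P_tv}^p .
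\end{equation}
For $t\ge1$, let $\F_t$ be trivial and $K^{[t]}=0$. The kernel $K^{[t]}$ is the covariance of $\E[f\mid\F_t]$. Indeed, for $t<1$, resampling $WQ_t$ in one of $Wx,Wy$ preserves their variances and replaces their covariance by $\ip{P_tx}{P_ty}$.

\begin{definition}[coarse variance]\label{def:delta}
For $M>0$, set
\[
\Delta(M)=\sum_i\ip{e_i}{K^{[M\Lambda_i]}e_i}_\mu .
\]
The \emph{reduced kernel} $K^\flat$ is the operator on the closed span of the $e_i$ with entries
\[
\ip{e_i}{K^\flat e_l}_\mu=\Lambda_i\delta_{il}-\ip{e_i}{K^{[m\min(\Lambda_i,\Lambda_l)]}e_l}_\mu .
\]
\end{definition}

For a finite sample, both are computed by linear algebra from the kernel and the inputs. They also have a probabilistic meaning. For thresholds $\mathbf t=(t_i)$, put
\[
R_{\mathbf t}=\sum_i\E[f_i\mid\F_{t_i}]\,e_i .
\]
Then $\Delta(M)=\norm{R_{\mathbf t}}_2^2$ for $t_i=M\Lambda_i$, and $K^\flat$ is the covariance of $f-R_{\mathbf t}$ for $t_i=m\Lambda_i$. Since $\F_t$ decreases in $t$, the function $\Delta$ is non-increasing with values in $[0,\tr K_m]$, and
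\begin{equation}\label{eq:nested}
\norm{R_{\mathbf t}-R_{\mathbf t'}}_2^2\le\Delta(M')-\Delta(M'')
\qquad\text{if }t_i,t_i'\in[M'\Lambda_i,M''\Lambda_i]\text{ for all }i .
\end{equation}

The threshold $m\Lambda$ comes from counting parameters. A Gaussian vector of unit total variance with eigenvalues near $\Lambda$ has about $1/\Lambda$ degrees of freedom. Fewer than $1/(m\Lambda)$ input directions have $\lambda_j>m\Lambda$, and they carry fewer than $1/\Lambda$ weights.

\section{From Two-Point Bounds to the Exact Distance}\label{sec:main}

\begin{figure}[t]
\[
f\;=\;\underbrace{f-R}_{\substack{\text{close to a Gaussian}\\ \text{Lemma~\ref{lem:gauss}}}}
\;+\;\underbrace{R}_{\substack{\text{nearly uncorrelated with }G\\ \text{Lemma~\ref{lem:coarse}}}},
\qquad\qquad
\underbrace{\norm R_2^2=\Delta(m)\lesssim T_k+\frac{n^{1-1/k}}m}_{\text{Lemma~\ref{lem:count}}}
\]
\caption{Plan of Section~\ref{sec:main}. The decomposition gives Theorem~\ref{thm:formula}. The bound on $\Delta$ gives the upper bounds of Theorems~\ref{thm:staircase} and~\ref{thm:deep}.}
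\label{fig:plan}
\end{figure}

Our first result shows that this count, made separately at every scale, determines the distance. Figure~\ref{fig:plan} shows how the argument is organised.

\begin{theorem}[main result: the distance on every input distribution]\label{thm:formula}
Let $f$ be a shallow network. For all $d$, $\mu$, $m$ and all $B\ge4$,
\begin{equation}\label{eq:sandwich}
\Delta(Bm)-CB^{-1/4}\;\le\;\W_\mu(f,G)^2\;\le\;2\Delta(m/B)+C(\log B)^{-1/4},
\end{equation}
and
\begin{equation}\label{eq:formula}
\Bigl|\W_\mu(f,G)^2-2\tr K+2\tr\bigl(K^{1/2}K^\flat K^{1/2}\bigr)^{1/2}\Bigr|
\le C\sqrt{\Delta(m/B)-\Delta(Bm)}+C(\log B)^{-1/4}.
\end{equation}
For every $\eta\in(0,1)$, the left side of \eqref{eq:formula} is at most $\eta$ for all $m$ outside at most $C\eta^{-6}$ intervals of the form $[2^j,2^{j+1})$.
\end{theorem}

Up to a constant factor in the width, the network is thus close to its NNGP exactly when $\Delta$ is small. No assumption on the rank or the smallest eigenvalue of the kernel is needed. We next maximise over the sample.

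\begin{theorem}[the worst-case staircase]\label{thm:staircase}
Let $f$ be a shallow network, let $k\ge1$ be an integer, and let $n=n(m)$ with $m\to\infty$.
\begin{enumerate}
\item If $n^{1-1/k}/m\to0$, then $\limsup\Err(m,n)^2\le2T_k$.
\item If $n/m^{1+1/k}\to\infty$, then $\liminf\Err(m,n)^2\ge2T_k$.
\end{enumerate}
Hence $\Err(m,n)^2\to2T_k$ when $m^{(k+1)/k}\ll n\ll m^{k/(k-1)}$, with no upper restriction if $k=1$.
\end{theorem}

\begin{corollary}\label{cor:examples}
Let $f$ be a shallow network.
\begin{enumerate}
\item If $\phi$ is a polynomial of degree $k\ge2$, then $\Err(m,n)\le C(n^{1-1/k}/m)^{1/8}$. The error stays bounded away from zero if $m\to\infty$ and $n^{1-1/k}/m\to\infty$.
\item For samples of $n$ unit vectors, $\W_\mu(f,G)\to0$ whenever $n\norm\Sigma^2/m\to0$.
\item Let $\mu$ be the law of $(\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_d})$ with independent uniform signs, where $\lambda_j\propto1/j$ and $\sum_{j=1}^d\lambda_j=1$. If $d\to\infty$ and $m=d^{\beta+o(1)}$ with $\beta>0$, then, with $U_1,U_2,\dots$ independent and uniform on $[0,1]$,
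\[
\W_\mu(f,G)^2\longrightarrow2\sum_{p\ge2}\kappa_p(1,1)\,\mathbb P\Bigl(U_1+\dots+U_p-\max_{i\le p}U_i>\beta\Bigr).
\]
\end{enumerate}
\end{corollary}

When $\norm\Sigma^2\asymp1/d$, part (2) allows any $n$ that is small compared with the number of weights $md$. Part (3) evaluates \eqref{eq:formula} for a strongly anisotropic distribution.

\begin{theorem}[deep networks and tensor programs]\label{thm:deep}
Let $m\to\infty$ and let $k\ge1$ be an integer.
\begin{enumerate}
\item Under Assumption~\ref{ass:two}, if $n\le m^\alpha$ with $\alpha(1-1/k)<1$, then $\limsup\Err(m,n)^2\le2T_k$. In particular, $\Err(m,n)\to0$ whenever $n\le m^{1+o(1)}$.
\item Let $f$ be fully connected with $L$ hidden layers. Let $\phi$ be Lipschitz and not affine, with $\E\phi'(\sigma\xi)\ne0$ for all $\sigma>0$, where $\xi\sim\N(0,1)$. Then
\[
\Err(m,n)\to0\qquad\text{if and only if}\qquad\limsup\frac{\log n}{\log m}\le1 .
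\]
\item For the ReLU network with $\sigma_w^2=\tau_a^2=2$ and no biases, and for $1<\alpha\le2$, every limit point of $\Err(m,\lfloor m^\alpha\rfloor)$ lies between $c_L(\alpha-1)^{3/4}$ and $C_L(\alpha-1)^{3/4}$, where $c_L,C_L>0$ depend only on $L$.
\end{enumerate}
\end{theorem}

The condition on $\phi'$ in part (2) holds for every non-constant monotone activation. It also holds for GELU and SiLU, which satisfy $\phi'(z)+\phi'(-z)=1$.

\subsection{Proof Sketch}

We state four lemmas and deduce Theorem~\ref{thm:formula} from the first two. The remaining proofs are in Appendices~\ref{app:main} and~\ref{app:deep}.

\paragraph{The Gaussian part.}
We group the eigenvalues of the kernel into geometric blocks. In the block at scale $s$ we integrate by parts only in the weights $WQ_{Ms}$. The resulting Stein kernel contains the factor $\ip{Q_{Ms}x}{Q_{Ms}y}$, which is small for most pairs of inputs. This gain offsets the division by $s$, and the sum over blocks is controlled by $\tr\Sigma$.

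\begin{lemma}[Gaussian part]\label{lem:gauss}
Let $f$ be any network, $M>0$ and $A\ge2$. Put
\[
\mathfrak r=3(\tr K_m)^{1/4}\Bigl(4AM\varepsilon(f)+\min\Bigl\{\Delta(M),\frac{\tr K_m}{\log A}\Bigr\}\Bigr)^{1/4}.
\]
There are thresholds $t_i\in[M\Lambda_i,AM\Lambda_i]$ and a centred Gaussian element $Z$ such that $\W_\mu(f-R_{\mathbf t},Z)\le\mathfrak r$. Moreover,
\[
\W_\mu(f,G_m)\le\sqrt{2\Delta(M)}+\mathfrak r .
\]
\end{lemma}

\paragraph{The coarse part.}
In each block, the coarse part of a shallow network is a sum of $m$ neurons that depend on few weights. A Gaussian comparison bounds the correlation of each neuron with $G$, even if the weights are chosen after seeing $G$.

\begin{lemma}[coarse part]\label{lem:coarse}
Let $f$ be shallow and $B\ge4$. There are thresholds $t_i\in[Bm\Lambda_i/2,Bm\Lambda_i]$ such that $|\E\ip{R_{\mathbf t}}G_\mu|\le CB^{-1/4}$ under every coupling.
\end{lemma}

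\paragraph{Counting dimensions.}
If $N$ directions are coarse, the part of $K^{[t]}$ of degree at most $k$ has rank of order at most $\min\{n,(1+N)^k\}\le n^{1-1/k}(1+N)$. This inequality is the origin of the exponents $k/(k-1)$.

\begin{lemma}[counting]\label{lem:count}
Let $f$ be any network and let $\mu$ be the empirical measure of $x_1,\dots,x_n$. Suppose that the matrices $(\kappa_p^m(\norm{x_i},\norm{x_l}))_{i,l}$ have rank at most $J$ for $p\le k$, where $J,k\ge1$. Then
\[
\Delta(M)\le\max_iT^m_k(\norm{x_i})+\frac{8Jn^{1-1/k}}M .
\]
\end{lemma}

\paragraph{General architectures.}
Lemma~\ref{lem:gauss} involves the gradient of $F$, which Assumption~\ref{ass:two} does not mention. After a small smoothing, the gradient term is controlled by fourth moments of $f$, and these are controlled by $\widehat K$.

\begin{lemma}[smoothing]\label{lem:smooth}
Under Assumption~\ref{ass:two}, fix $\delta\in(0,1]$. Let $F^\delta(z)=\E_\xi F(z+\delta\xi)$ with $\xi\sim\N(0,I_m)$, and let $f^\delta(x)=F^\delta(Wx)$. Then $f^\delta$ is a network, $\E(f(x)-f^\delta(x))^2\le C\delta^2$ on the unit ball, and $\varepsilon(f^\delta)\le m^{-1+o(1)}$.
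\end{lemma}

\paragraph{Completing the proof of Theorem~\ref{thm:formula}.}
Apply Lemma~\ref{lem:gauss} with $M=m/B$ and $A=\sqrt B$. Since $\varepsilon(f)\le C/m$, we have $\mathfrak r\le C(\log B)^{-1/4}$, which gives the upper bound in \eqref{eq:sandwich}. Let $R^+$ be the coarse part from Lemma~\ref{lem:coarse}. It satisfies $\E\ip f{R^+}_\mu=\norm{R^+}_2^2\ge\Delta(Bm)$. Under every coupling, therefore,
\[
\norm{f-G}_2^2\ge2\E\ip{f-G}{R^+}_\mu-\norm{R^+}_2^2\ge\Delta(Bm)-CB^{-1/4}.
\]

For \eqref{eq:formula}, let $R$ have the thresholds $m\Lambda_i$, and put $Y=f-R$ and $\omega^2=\Delta(m/B)-\Delta(Bm)$. Under every coupling,
\[
\norm{f-G}_2^2=\norm{Y-G}_2^2+\Delta(m)-2\E\ip RG_\mu .
\]
By \eqref{eq:nested} and Lemma~\ref{lem:coarse}, the last term is at most $C(\omega+B^{-1/4})$ in absolute value. Up to this error, $\W_\mu(f,G)^2=\W_\mu(Y,G)^2+\Delta(m)$.

By \eqref{eq:nested} and Lemma~\ref{lem:gauss}, $\W_\mu(Y,Z)\le\omega+\mathfrak r$ for a centred Gaussian $Z$. Fact (F1) of Appendix~\ref{app:aux} gives the same bound for $\W_\mu(\N(0,K^\flat),Z)$. So $Y$ is within $2(\omega+\mathfrak r)$ of $\N(0,K^\flat)$. All these distances are bounded by a constant, and the formula in (F1) yields
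\[
\W_\mu(Y,G)^2=\tr K^\flat+\tr K-2\tr(K^{1/2}K^\flat K^{1/2})^{1/2}+O(\omega+\mathfrak r).
\]
Since $\tr K^\flat+\Delta(m)=\tr K$, this proves \eqref{eq:formula}.

Finally, take $\log B=C'\eta^{-4}$ with $C'$ large. A width at which the error exceeds $\eta$ has $\omega^2\ge\eta^2/C$. As $\Delta$ is monotone and bounded, at most $C\eta^{-2}$ such widths can have pairwise ratios above $B^2$. All such widths therefore lie in $C\eta^{-2}\log B$ dyadic intervals. \qed

\section{Discussion}\label{sec:discussion}

The range $n\ll m$ given by general central limit theorems can be exceeded on every sample, because each neuron has Gaussian weights in all input directions. For a shallow network with a polynomial activation the gain is a power of $m$. For the usual non-polynomial activations it is an arbitrary factor $m^{o(1)}$ and no more. In particular, the per-sample approximation is valid for all data in the proportional regime $n\asymp m$.

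\paragraph{Critical widths.}
Formula \eqref{eq:formula} does not identify the distance at the boundedly many scales where $\Delta$ drops. Likewise, Theorem~\ref{thm:staircase} only confines the squared error asymptotically to $[2T_k,2T_{k-1}]$ when $n\asymp m^{k/(k-1)}$. Our error terms are designed to be uniform in the data. They do not improve the known rates on a fixed sample.

\paragraph{Deeper networks.}
Lemma~\ref{lem:gauss} holds for every architecture, but Lemma~\ref{lem:coarse} uses one hidden layer. At depth $L\ge2$ we determine the threshold, and the order of the error for ReLU. The exact heights of the steps, and a formula for each sample, remain open.

\paragraph{The metric.}
Our distance controls every statistic that is Lipschitz in the root mean square of the outputs. Our upper bounds do not control the largest error over the sample, or total variation. The lower bounds do apply to the Wasserstein distance in the supremum norm, since it dominates ours.

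\section*{AI Disclosure}
This paper, including its proofs, was written by Claude (Anthropic). It has not been independently refereed.

\appendix

\section{Auxiliary results}\label{app:aux}

We use the Gaussian Poincar\'e, concentration and Sudakov--Fernique inequalities \cite{BLM}, together with the following facts.
\begin{enumerate}
\item[(F1)] \cite{Gelbrich} If $Y,Y'$ are centred square-integrable elements of a separable Hilbert space with covariances $\Gamma,\Gamma'$, then
\[
\W_2(Y,Y')^2\ge\W_2(\N(0,\Gamma),\N(0,\Gamma'))^2=\tr\Gamma+\tr\Gamma'-2\tr(\Gamma^{1/2}\Gamma'\Gamma^{1/2})^{1/2}.
\]
\item[(F2)] \cite[Thm.~8.3.1]{AGS} If a weakly continuous curve $\nu_\theta$ of probability measures on $\R^N$ with finite second moments solves the continuity equation with velocity $v_\theta$, then the $\W_2$ distance between its endpoints is at most $\int\norm{v_\theta}_{L^2(\nu_\theta)}d\theta$.
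\item[(F3)] If $\xi,\xi'$ are independent standard Gaussian vectors and $U,V$ belong to the Gaussian Sobolev space $W^{1,2}$, then
\[
\Cov(U(\xi),V(\xi))=\int_0^1\E\ip{\nabla U(\rho\xi+\sqrt{1-\rho^2}\xi')}{\nabla V(\xi)}\,d\rho .
\]
\end{enumerate}
Building Stein kernels from (F3) is standard; see \cite{Chatterjee}. The next lemma combines the Stein-kernel transport bound of \cite{LNP} with the sequential coupling of Marton and Talagrand \cite{Talagrand}. It requires only a triangular part of a Stein kernel.

\begin{lemma}[blockwise Stein bound]\label{lem:stein}
Let $Y\in\R^N$ be centred and square integrable, with its coordinates partitioned into ordered blocks. Write $l\preceq i$ if $l$ lies in the block of $i$ or in an earlier one. Suppose that there are square-integrable random variables $\tau_{il}$ with
\begin{equation}\label{eq:stein}
\E[Y_ig(Y)]=\sum_{l\preceq i}\E[\tau_{il}\,\partial_lg(Y)]
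\end{equation}
for all smooth $g$ with bounded gradient that depend only on the coordinates $l\preceq i$. Let $\Gamma$ be the block-diagonal part of $\Cov Y$. Then, for any positive numbers $\Lambda_l$,
\[
\W_2(Y,\N(0,\Gamma))\le3\Bigl(S\sum_l\Lambda_l\Bigr)^{1/4},\qquad
S=\sum_i\sum_{l\preceq i}\frac{\E(\tau_{il}-\Gamma_{il})^2}{\Lambda_l}.
\]
\end{lemma}

\begin{proof}
Let $Z\sim\N(0,\Gamma)$ and $\zeta\sim\N(0,\operatorname{diag}\Lambda)$ be independent of each other and of $(Y,\tau)$, and let $\eta>0$. Fix a block $I$. Let $U$ collect the coordinates of $Y+\eta\zeta$ in earlier blocks, and set
\[
V_\theta=\cos\theta\,Y_I+\sin\theta\,Z_I+\eta\zeta_I,\qquad0\le\theta\le\pi/2 .
\]
Put $c_l=\cos\theta$ for $l\in I$ and $c_l=1$ for earlier $l$. Let $g$ be smooth and compactly supported. By \eqref{eq:stein} and integration by parts in $Z$,
\[
\frac d{d\theta}\E g(U,V_\theta)=-\sin\theta\sum_{i\in I}\sum_{l\preceq i}c_l\,\E\bigl[(\tau_{il}-\Gamma_{il})\,\partial_l\partial_ig(U,V_\theta)\bigr].
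\]
Integrating by parts in $\zeta_l$ turns this into $\sum_{i\in I}\E[v_{\theta,i}\,\partial_ig(U,V_\theta)]$, where
\[
v_{\theta,i}=-\sin\theta\sum_{l\preceq i}c_l(\tau_{il}-\Gamma_{il})\frac{\zeta_l}{\eta\Lambda_l}.
\]
By independence, $\E\norm{v_\theta}^2\le\eta^{-2}S_I\sin^2\theta$, where $S_I$ is the part of $S$ with $i\in I$.

Take $g$ of product form, with the second factor in a countable dense family. This shows that, for almost every value of $U$, the conditional laws of $V_\theta$ solve the continuity equation with velocity $\E[v_\theta\mid U,V_\theta]$. The endpoint $V_{\pi/2}$ is independent of $U$. So (F2) and Minkowski's inequality give
\[
\E\,\W_2\bigl(\operatorname{Law}(Y_I+\eta\zeta_I\mid U),\ \operatorname{Law}(Z_I+\eta\zeta_I)\bigr)^2\le\eta^{-2}S_I .
\]
Now generate the blocks of $Y+\eta\zeta$ in order, each optimally coupled with its Gaussian target given the past. The conditional law of each target block does not depend on the past, so the target blocks are independent. Hence $\W_2(Y+\eta\zeta,Z+\eta\zeta)^2\le\eta^{-2}S$, and
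\[
\W_2(Y,Z)\le2\eta\Bigl(\sum_l\Lambda_l\Bigr)^{1/2}+\eta^{-1}\sqrt S .
\]
Optimising over $\eta$ gives the claim, since $2\sqrt2<3$.
\end{proof}

\section{Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For a shallow network, $\widehat K(x,y)-\tau_c^2$ and $\ip{\nabla F(Wx)}{\nabla F(Wy)}$ are the averages of the $m$ i.i.d.\ terms
\[
\tau_a^2\phi(g^1_\nu(x))\phi(g^1_\nu(y))\qquad\text{and}\qquad\tau_a^2\sigma_w^2a_\nu^2\phi'(g^1_\nu(x))\phi'(g^1_\nu(y)),
\]
respectively. These have bounded second moments by Assumption~\ref{ass:act}. The increment bound follows from $|\phi(z)-\phi(z')|\le C|z-z'|(1+|z|+|z'|)^q$.

For a program we may take $d=2$, by rotation invariance. Let $\theta$ be the vector of all parameters except the readout. Let $\Xi$ be $2$ plus $m^{-1/2}$ times the sum of the operator norms of all the Gaussian matrices and vectors in $\theta$. Each moment of $\Xi$ is bounded uniformly in $m$. By induction over the operations, every vector $v$ of the program satisfies
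\[
\norm{v(x)}\le C\Xi^C\sqrt m,\qquad\norm{v(x)-v(y)}\le C\Xi^C\sqrt m\norm{x-y},
\]
and has local Lipschitz constant at most $C\Xi^C$ as a function of $\theta$. For the last claim, note that a perturbation $dU$ changes $Uv/\sqrt m$ by at most $\norm{dU}\norm v/\sqrt m$. This proves the first and third bounds of Assumption~\ref{ass:two}. It also gives $\norm{\nabla_\theta\widehat K(x,y)}\le C\Xi^Cm^{-1/2}$, so the Poincar\'e inequality proves the second.

The master theorem \cite[Thm.~2.10]{Yang} states that, in such programs, coordinate averages of polynomially bounded functions of the vectors converge almost surely to constants. We apply it to the program run on both $x$ and $y$. Then $\widehat K(x,y)$ converges, and its bounded second moment gives convergence of its mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Fix $r,r'$. By Cauchy--Schwarz, $\sum_p|\kappa_p^m(r,r')|\le C$. The power series \eqref{eq:series} are thus uniformly bounded on the unit disc, and they converge on $(-1,1)$. By Vitali's theorem their coefficients converge, and the limiting series represents $K$ on $(-1,1)$. Its coefficients are absolutely summable, and $K$ is continuous by the increment bound. So the representation extends to $\pm1$. Subtracting finitely many terms from $K_m(x,x)\to K(x,x)$ gives $T_k^m(r)\to T_k(r)$.

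The number $T_k^m(r)^{1/2}$ is the $L^2$ norm of the projection of $f(ru)$ onto the Hermite degrees above $k$ in $Wu$. It is therefore $C$-Lipschitz in $r$, and so is $T_k(r)^{1/2}$. Hence the pointwise convergence $T_k(r)\to0$ is uniform.

On a finite set of radii, regard $\kappa_p^m$ and $\kappa_p$ as matrices. Let $Z_{p,r'}$ be independent centred Gaussian fields on the unit sphere with covariance $\ip uv^p$. Realise $G_m(ru)=\sum_{p,r'}((\kappa_p^m)^{1/2})_{rr'}Z_{p,r'}(u)$, and $G$ in the same way. The mean square difference is at most $\sum_p\norm{(\kappa_p^m)^{1/2}-\kappa_p^{1/2}}^2$. This tends to zero because the terms converge and $\sum_p\tr\kappa_p^m\to\sum_p\tr\kappa_p$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $s$ range over $\{A^{b+u}:b\in\mathbb Z\}$, where $u\in[0,1]$ is chosen in Step 3. Block $s$ consists of the finitely many $i$ with $s/A<\Lambda_i\le s$, and $\Pi_s$ is the corresponding projection. We order the blocks by decreasing $s$. Put $t_i=Ms$ on block $s$, and write $R=R_{\mathbf t}$, $Y=f-R$ and $\varepsilon=\varepsilon(f)$. Then $\norm R_2^2\le\Delta(M)$ and
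\begin{equation}\label{eq:split}
\Cov(\Pi_sY)+\Cov(\Pi_sR)=\Pi_sK_m\preceq sI .
\end{equation}

\emph{Step 1 (Stein kernels).}
Fix a block $s$, let $t=Ms$, and suppose first that $t<1$. Let $W'$ be an independent copy of $W$. Set $W_\rho=WP_t+(\rho W+\sqrt{1-\rho^2}W')Q_t$ and
\[
\tau_s(x,y)=\ip{Q_tx}{Q_ty}\int_0^1\ip{\nabla F(W_\rho x)}{\nabla F(Wy)}\,d\rho ,
\]
with value zero if $x=0$ or $y=0$. For $i$ in the block and $l\preceq i$, the variable $R_l$ is $\F_t$-measurable. Given $\F_t$, the gradient of $Y_l$ with respect to $WQ_t$ is therefore that of $f_l$, namely $\int e_l(y)\nabla F(Wy)(Q_ty)^\top d\mu(y)$. Also $\E[Y_i\mid\F_t]=0$. Applying (F3) conditionally on $\F_t$ gives \eqref{eq:stein} with $\tau_{il}=\ip{e_i}{\tau_se_l}_\mu$.

If $t\ge1$, then $Y_l=f_l$ for all $l\preceq i$. Integration by parts in $a$ gives \eqref{eq:stein} with $\tau_s=\widehat K$. In both cases, linear test functions show that $\E\tau_{il}=\E Y_iY_l$.

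\emph{Step 2 (variances).}
For $t<1$, the pair $(W_\rho x,Wy)$ is independent of $F$. It has the law of $(Wx',Wy')$ for some $x',y'\in\R^{2d}$ with the norms of $x,y$. Hence $\Var\tau_s(x,y)\le\varepsilon\ip{Q_tx}{Q_ty}^2$. The integral of $\ip{Q_tx}{Q_ty}^2$ against $\mu\otimes\mu$ is $\tr(Q_t\Sigma)^2$. For $t\ge1$ we have $\Var\tau_s(x,y)\le\varepsilon\lambda_0^2$. In both cases Bessel's inequality in $L^2(\mu\otimes\mu)$ gives
\[
\sum_{i\text{ in block }s}\ \sum_{l\preceq i}\Var\tau_{il}\le\varepsilon\sum_{j\ge0:\,\lambda_j\le Ms}\lambda_j^2 .
\]
Since $\Lambda_l>s/A$ for $l\preceq i$, summing over the blocks yields
\begin{equation}\label{eq:var}
\sum_i\sum_{l\preceq i}\frac{\Var\tau_{il}}{\Lambda_l}
\le A\varepsilon\sum_{j\ge0}\lambda_j^2\sum_{s\ge\lambda_j/M}\frac1s
\le2AM\varepsilon\sum_{j\ge0}\lambda_j\le4AM\varepsilon .
\end{equation}

\emph{Step 3 (means).}
Let $\Gamma=\bigoplus_s\Cov(\Pi_sY)$. Within a block, $\E\tau_{il}=\Gamma_{il}$. If $l$ lies in an earlier block than $i$, then $\Gamma_{il}=0$ and $\E\tau_{il}=\E Y_if_l=-\E R_if_l$. Let $S'$ be the sum of $(\E\tau_{il})^2/\Lambda_l$ over these pairs. The variables $f_l/\sqrt{\Lambda_l}$ are orthonormal, so $S'\le\norm R_2^2\le\Delta(M)$.

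For a second bound, fix $l$ and a later block $s$, so that $s<\Lambda_l$. By \eqref{eq:split} and Cauchy--Schwarz, the sum of $(\E Y_if_l)^2$ over this block is at most $s\Lambda_l$. Thus $S'\le\sum_l\sum_{s<\Lambda_l}s$. The average of this bound over $u\in[0,1]$ is
\[
\sum_l\int_{\{v:\,A^v<\Lambda_l\}}A^v\,dv=\frac{\tr K_m}{\log A}.
\]
We choose $u$ for which the bound does not exceed its average.

\emph{Step 4 (conclusion).}
Apply Lemma~\ref{lem:stein} to the first $N$ nonempty blocks, using \eqref{eq:var} and Step 3. The remaining blocks have variance tending to zero as $N\to\infty$. Hence $\W_\mu(Y,Z)\le\mathfrak r$ for $Z\sim\N(0,\Gamma)$.

By \eqref{eq:split}, $K_m-\Gamma$ is positive semi-definite with trace $\norm R_2^2$. Couple $Y$ and $Z$ optimally, and let $Z'\sim\N(0,K_m-\Gamma)$ be independent of everything else. Then $Z+Z'$ has the law of $G_m$, and
\[
\norm{f-Z-Z'}_2\le\norm{Y-Z}_2+\norm{R-Z'}_2\le\mathfrak r+\sqrt2\norm R_2 .\qedhere
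\]
\end{proof}

All our lower bounds rest on the following estimate.

\begin{lemma}[correlation with a Gaussian]\label{lem:corr}
Let $|\phi(0)|+\operatorname{Lip}\phi\le H$, with $H\ge1$. Let $\tilde f$ be a shallow network whose readout parameters $a_\nu,c$ are replaced by arbitrary random variables, independent of $(W,b^1)$ and with second moments at most one. For $0\le t<1$, let $\tilde f^{[t]}$ be its average over $WQ_t$. If $Z$ is a centred Gaussian element of $L^2(\mu)$ with covariance at most $sI$, then under every coupling
\[
|\E\ip{\tilde f^{[t]}}Z_\mu|\le CH\sqrt{sm}\sum_{j\ge0:\,\lambda_j>t}\sqrt{\lambda_j}.
\]
\end{lemma}

\begin{proof}
All sums over $j$ run over $\{j\ge0:\lambda_j>t\}$. Put $D=\sum_j\sqrt{\lambda_j}\ge1$. An averaged neuron is a function $\psi_\theta\in L^2(\mu)$ of a standard Gaussian vector $\theta$. Here $\theta_0$ is the bias, and $\theta_j$ is the weight along the $j$-th eigenvector of $\Sigma$. We have
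\[
\norm{\psi_0}_{L^2(\mu)}\le CH,\qquad\norm{\psi_\theta-\psi_{\theta'}}_{L^2(\mu)}^2\le CH^2\sum_j\lambda_j(\theta_j-\theta_j')^2 .
\]
For deterministic $\theta$, define the Gaussian process $X_\theta=\ip{\psi_\theta}Z_\mu$ and the norm $N(\theta)^2=D^{-1}\sum_j\sqrt{\lambda_j}\theta_j^2$. For $\rho\ge1$ and independent standard Gaussians $\xi_j$, Sudakov--Fernique and Cauchy--Schwarz give
\[
\E\sup_{N(\theta)\le\rho}(X_\theta-X_0)\le CH\sqrt s\,\E\sup_{N(\theta)\le\rho}\sum_j\sqrt{\lambda_j}\theta_j\xi_j\le CH\sqrt s\,\rho D .
\]
On the same set, $\Var X_\theta\le CH^2s\rho^2D^2$. By symmetry and Gaussian concentration, $X^*_\rho=\sup_{N(\theta)\le\rho}|X_\theta|$ has $L^4$ norm at most $CH\sqrt s\,\rho D$.

Now let $\theta$ be the random parameter of a neuron, coupled with $Z$ in any way. Jensen's inequality gives $\E N(\theta)^8\le105$. Therefore
\[
\E X_\theta^2\le\sum_{\rho=1}^\infty\mathbb P(N(\theta)\ge\rho-1)^{1/2}\bigl(\E(X_\rho^*)^4\bigr)^{1/2}\le CH^2sD^2\sum_{\rho=1}^\infty\rho^{-2}.
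\]
By Cauchy--Schwarz, each of the $m$ neurons contributes at most $CH\sqrt{s/m}\,D$. The output bias contributes at most $\tau_c\sqrt s$.
\end{proof}

To apply this under Assumption~\ref{ass:act}, let $f_{(T)}$ be the network with activation $\phi(\max\{-T,\min\{z,T\}\})$, where $T\ge1$. By Gaussian tail bounds,
\begin{equation}\label{eq:clip}
H\le CT^q\quad\text{for }f_{(T)},\qquad\norm{f-f_{(T)}}_2\le CT^{-q}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $M=Bm$. Let $s$ range over the integer powers of two, and let $\Pi_s$ project onto the $e_i$ with $s/2<\Lambda_i\le s$. Put $t_i=Ms/2$ for these $i$. Then
\[
\E\ip{R_{\mathbf t}}G_\mu=\sum_{s<2/M}\E\ip{f^{[Ms/2]}}{\Pi_sG}_\mu .
\]
The map $f\mapsto R_{\mathbf t}$, with these projections fixed, is a contraction for $\norm\cdot_2$. Replacing $f$ by $f_{(T)}$ therefore changes the sum by at most $CT^{-q}$. The covariance of $\Pi_sG$ is at most $sI$, so Lemma~\ref{lem:corr} bounds the new sum in absolute value by
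\[
CT^q\sqrt m\sum_{j\ge0}\sqrt{\lambda_j}\sum_{s<2\lambda_j/M}\sqrt s
\le CT^q\sqrt{\frac mM}\sum_{j\ge0}\lambda_j\le CT^qB^{-1/2}.
\]
Choose $T^q=B^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use the dyadic blocks of the preceding proof. By monotonicity,
\[
\Delta(M)\le\sum_{s<2/M}\tr(\Pi_sK^{[Ms/2]}).
\]
Split \eqref{eq:series} and \eqref{eq:Kt} into the degrees at most $k$ and those above $k$. Each term of \eqref{eq:Kt} is dominated, as a kernel, by the corresponding term of \eqref{eq:series}, because $P_t^{\otimes p}$ is a projection. The high degrees therefore contribute at most $\tr(K_m)_{>k}\le\max_iT_k^m(\norm{x_i})$ in total.

The low-degree part $K^{[t]}_{\le k}$ is dominated by $K_m$, so its compression to block $s$ has operator norm at most $s$. If $N_t$ is the rank of $P_t$, then the rank of $K^{[t]}_{\le k}$ is at most $\min\{n,J(1+N_t)^k\}\le Jn^{1-1/k}(1+N_t)$. Finally,
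\[
\sum_{s<2/M}s\,(1+N_{Ms/2})=\sum_{j\ge0}\ \sum_{s<2\lambda_j/M}s\le\frac4M\sum_{j\ge0}\lambda_j\le\frac8M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:staircase}]
\emph{Step 1 (upper bound).}
Round the norm of each input up to a multiple of $1/J$. By the increment bound, this changes the distance by at most $C/J$. The new sample has at most $J+1$ norms. With $M=(mn^{1-1/k})^{1/2}$, Lemma~\ref{lem:count} gives $\Delta(M)\le T_k+o(1)$, uniformly in the sample. Also $B=m/M\to\infty$. So \eqref{eq:sandwich} yields $\limsup\Err\le\sqrt{2T_k}+C/J$, and we let $J\to\infty$.

\emph{Step 2 (a hard sample).}
Fix $r\in(0,1]$ and let $d=\lfloor n^{1/(k+1)}\rfloor$. The hypothesis of part (2) gives $m/d^k\to0$. Independent uniform unit vectors satisfy $\E\ip uv^{2k+2}\le C_kd^{-k-1}$, and $1/n\le d^{-k-1}$. So there are unit vectors $u_1,\dots,u_n$ with
\[
\beta:=\frac1{n^2}\sum_{i,l}\ip{u_i}{u_l}^{2k+2}\le C_kd^{-k-1}.
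\]
Let $\mu$ be the empirical measure of the points $ru_i$. Let $\Pi$ project $L^2(\mu)$ onto the polynomials of degree at most $k$. Its rank is at most $(1+d)^k$, and its range contains that of $K_{\le k}$. Since $\norm{K_{>k}}^2\le C\beta$,
\begin{equation}\label{eq:leak}
\tr(\Pi K_{>k})\le C\sqrt{(1+d)^k\beta}\to0 .
\end{equation}

\emph{Step 3 (no correlation in high degree).}
The covariance of $(I-\Pi)G$ is a compression of $K_{>k}$, so its squared Hilbert--Schmidt norm is at most $C\beta$. Split this Gaussian spectrally at $s=\sqrt{\beta/(md)}$. The part with eigenvalues above $s$ has total variance at most $C\beta/s$. To the other part we apply Lemma~\ref{lem:corr} with $t=0$, for which $\tilde f^{[0]}=\tilde f$ and $\sum_{j\ge0}\sqrt{\lambda_j}\le2\sqrt d$. Thus, for every $\tilde f$ as in that lemma and every coupling,
\begin{equation}\label{eq:nocorr}
|\E\ip{\tilde f}{(I-\Pi)G}_\mu|\le CH(\beta md)^{1/4}\to0 .
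\end{equation}
Steps 2 and 3 used only that $K$ is bounded and has an expansion of the form \eqref{eq:series}.

\emph{Step 4 (conclusion).}
Use \eqref{eq:clip}, and let $m\to\infty$ and then $T\to\infty$. This shows that the left side of \eqref{eq:nocorr} tends to zero for $f$ itself, uniformly over couplings. With \eqref{eq:leak},
\[
\E\ip fG_\mu\le\norm{\Pi f}_2\norm{\Pi G}_2+o(1)=\tr(\Pi K)+o(1)=\tr K_{\le k}+o(1).
\]
Hence $\W_\mu(f,G)^2\ge2\tr K_{>k}-o(1)=2T_k(r)-o(1)$. Take the supremum over $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(1) Here $T_k=0$, and each $\kappa_p(r,r')$ is a polynomial of degree at most $k$ in $r$. So Lemma~\ref{lem:count} applies with $J=k+1$. If $n^{1-1/k}\le m$, the bound follows from Lemma~\ref{lem:gauss} with $A=2$ and $M=(mn^{1-1/k})^{1/2}$. Otherwise it is trivial. The converse is Theorem~\ref{thm:staircase}(2) with $k-1$ in place of $k$, since $T_{k-1}>0$.

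(2) Fix $s>0$. The modes with $\Lambda_i\le s$ contribute at most $ns$ to $\Delta(M)$. Any other mode that contributes has $s<\Lambda_i<1/M$, and $K^{[M\Lambda_i]}\preceq K^{[Ms]}$. The constant term of $K^{[Ms]}$ has rank at most one and is dominated by $K$, so it contributes at most $1/M$. The other terms have total trace at most $C\tr(P_{Ms}\Sigma)\le C\norm\Sigma^2/(Ms)$. Optimising over $s$ gives $\Delta(M)\le C\sqrt{n\norm\Sigma^2/M}+1/M$. Since $n\norm\Sigma^2\ge1$, the claim follows from \eqref{eq:sandwich}.

(3) Write $\kappa_p=\kappa_p(1,1)$, and let $2\Theta$ be the claimed limit. Give each tuple $\mathbf j=(j_1,\dots,j_p)$, $p\ge0$, the mass $\pi(\mathbf j)=\kappa_p\lambda_{j_1}\cdots\lambda_{j_p}$. Let $S(\mathbf j)$ be the set of indices that occur in it an odd number of times. Expanding $\ip xy^p$ shows that $K$ and all the $K^{[t]}$ are diagonal in the Walsh basis, with
\[
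\Lambda_S=\pi\{S(\mathbf j)=S\},\qquad\Delta(M)=\pi\bigl\{\min_i\lambda_{j_i}>M\Lambda_{S(\mathbf j)}\bigr\},
\]
where an empty minimum equals one. Tuples with a repeated index have mass $o(1)$, because $\sum_{j\ge1}\lambda_j^2\to0$.

Fix $p$ with $\kappa_p>0$, and draw the $j_i$ independently from $\lambda$. On tuples without repetition, the ratio $\Lambda_{S(\mathbf j)}/\prod_i\lambda_{j_i}$ is at least $\kappa_p$, and its expectation on that event is at most $p!\tr K$. The ratio is therefore $d^{o(1)}$ in probability. The variables $-\log_d\lambda_{j_i}$ converge in law to the $U_i$. By dominated convergence over $p$, $\Delta(M)\to\Theta$ whenever $M=d^{\beta+o(1)}$.

If $\min_{j\in S}\lambda_j\le m\Lambda_S$, the eigenvalue of $K^\flat$ at $S$ is $\Lambda_S$. Its other eigenvalues come from tuples with a repeated index, so they sum to $o(1)$. By Cauchy--Schwarz,
\[
\tr(K^{1/2}K^\flat K^{1/2})^{1/2}=\tr K^\flat+o(1)=\tr K-\Theta+o(1).
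\]
Let $d\to\infty$ and then $B\to\infty$ in \eqref{eq:formula}.
\end{proof}

\section{Beyond One Hidden Layer}\label{app:deep}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $f^\delta$ is the network with feature map $\E_\xi h(z+\delta\xi)$. Add four orthonormal directions $o_1,\dots,o_4$ to the input space, with four new columns of $W$. Then $f^\delta(x)$ is a conditional expectation of $f(x+\delta o_1)$, which gives the approximation bound. Likewise, the empirical kernel of $f^\delta$ is a conditional expectation of $\widehat K(x+\delta o_1,y+\delta o_2)$, so it has variance at most $C/m$.

It remains to treat the gradient term. For $t,t'\in[-1,1]$, let
\begin{align*}
x_1&=x+\delta o_1,&x_2&=y+\delta(to_1+\sqrt{1-t^2}\,o_2),\\
x_3&=x+\delta o_3,&x_4&=y+\delta(t'o_3+\sqrt{1-t'^2}\,o_4).
\end{align*}
Let $\Psi(t)$ be the average of $f(x_1)f(x_2)$ over the new columns. Then $\E\Psi(t)\Psi(t')=\E\prod_{i=1}^4f(x_i)$. Wick's formula in $a$ and the variance bound on $\widehat K$ give
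\[
\Cov(\Psi(t),\Psi(t'))=K_m(x_1,x_3)K_m(x_2,x_4)+K_m(x_1,x_4)K_m(x_2,x_3)+O(1/m).
\]
The kernel $K_m$ depends only on norms and inner products. Those that occur on the right do not depend on $t$ or $t'$. Hence
\begin{equation}\label{eq:psi}
\Var(\Psi(t)-\Psi(0))\le C/m .
\end{equation}

By Mehler's formula, $\Psi(t)=\sum_{p\ge0}t^p\Psi_p$, with
\[
\Psi_1=\delta^2\ip{\nabla F^\delta(Wx)}{\nabla F^\delta(Wy)},\qquad
\Psi_p^2\le\E_\xi F(Wx+\delta\xi)^2\ \E_\xi F(Wy+\delta\xi)^2 .
\]
The fourth moments of $f$ are bounded, so $\E\Psi_p^2\le C$. Fix $N$. By invertibility of the Vandermonde matrix, there are $c_1,\dots,c_N$ with $\sum_jc_jj^p=\mathbf 1_{\{p=1\}}$ for $1\le p\le N$. For $0<t\le1/(2N)$, the sum $\sum_jc_j(\Psi(jt)-\Psi(0))$ differs from $t\Psi_1$ by at most $C_Nt^{N+1}$ in $L^2$. By \eqref{eq:psi},
\[
(\Var\Psi_1)^{1/2}\le C_N\bigl(t^{-1}m^{-1/2}+t^N\bigr).
\]
Taking $t=m^{-1/(2N+2)}/(2N)$ gives $\varepsilon(f^\delta)\le C_N\delta^{-4}m^{-N/(N+1)}$, and $N$ is arbitrary.
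\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
\emph{Part (1).}
Round the norms to multiples of $1/J$, at a cost $C/J$. On the rounded samples, $\W_\mu(G_m,G)\to0$ uniformly, by Lemma~\ref{lem:limit}. Let $G_m^\delta$ be the centred Gaussian process with the covariance of $f^\delta$. By Lemma~\ref{lem:smooth} and (F1), both $\W_\mu(f,f^\delta)$ and $\W_\mu(G_m,G_m^\delta)$ are at most $C\delta$. The square root of a tail is the norm of a projection, so the square roots of the tails of $f$ and $f^\delta$ also differ by at most $C\delta$.

Choose $\gamma$ with $\max\{0,\alpha(1-1/k)\}<\gamma<1$. Apply Lemmas~\ref{lem:gauss} and~\ref{lem:count} to $f^\delta$, with $M=m^\gamma$ and $A=\log m$. Then $AM\varepsilon(f^\delta)\to0$, so $\mathfrak r\to0$. Also $n^{1-1/k}/M\to0$, and $T_k^m(r)\to T_k(r)$ at each of the $J+1$ radii. We obtain
\[
\limsup\Err(m,n)\le\sqrt{2T_k}+C\delta+C/J .
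\]
Let $\delta\to0$ and $J\to\infty$. If $n\le m^{1+o(1)}$, the bound holds for every $k$, and $T_k\to0$.

\emph{Part (2).}
Sufficiency is part (1). For necessity, let $K^{(1)}$ be the kernel of the shallow network with the same activation and variances, and let $T$ be its tail above degree $k$ at radius one. A Lipschitz function that is not affine is not a polynomial, so $T>0$. Define
\[
q_1=\sigma_w^2+\sigma_b^2,\qquad q_\ell=\sigma_w^2\E\phi(\sqrt{q_{\ell-1}}\xi)^2+\sigma_b^2>0,\qquad
\chi=\prod_{\ell=2}^L\sigma_w\E\phi'(\sqrt{q_\ell}\xi)\ne0 .
\]
We claim that
\begin{equation}\label{eq:deeplower}
n/m^{1+1/k}\to\infty\qquad\text{implies}\qquad\liminf\Err(m,n)^2\ge\chi^2T .
\end{equation}
If $\limsup\log n/\log m>1$, this applies along a subsequence for some $k$, which proves necessity.

Use the sample and the projection $\Pi$ from Step 2 of the proof of Theorem~\ref{thm:staircase}, with $r=1$. Let $\psi(z,b)$ be the part of $\phi(\sigma_wz+\sigma_bb)$ of Hermite degree above $k$ in $z$, so that $T=\tau_a^2\E\psi^2$. Put $\tilde a=m^{-(L-1)/2}(W^2)^\top\cdots(W^L)^\top a$ and
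\[
\tilde f(x)=\frac{\tau_a}{\sqrt m}\tilde a^\top\phi(g^1(x)),\qquad V(x)=\frac{\tau_a}{\sqrt m}\tilde a^\top\psi(Wx,b^1).
\]
The vector $\tilde a$ is independent of the first layer, and $\E\tilde a\tilde a^\top=I$. Thus $V$ has covariance $K^{(1)}_{>k}$, and \eqref{eq:leak} gives $\norm{\Pi V}_2\to0$. The function $\tilde f-V$ is a polynomial of degree at most $k$, so $V':=(I-\Pi)V=(I-\Pi)\tilde f$. By \eqref{eq:nocorr}, applied with the deep kernel, $\E\ip{V'}G_\mu\to0$ uniformly over couplings. Since $\norm{V'}_2\le\sqrt T$,
\begin{equation}\label{eq:test}
\sqrt T\,\norm{f-G}_2\ge|\E\ip{f-G}{V'}_\mu|\ge|\E\ip fV_\mu|-o(1).
\end{equation}

The last expectation equals $\E f(x)V(x)$ for a single unit vector $x$. Let $v^1=\psi(Wx,b^1)$, $v^\ell=m^{-1/2}W^\ell v^{\ell-1}$ and $c_\ell=\ip{\phi(g^\ell)}{v^\ell}/m$. Then $\E f(x)V(x)=\tau_a^2\E c_L$, and $c_1\to\E\psi^2$ in probability. Given the first $\ell-1$ layers, the pairs $(g^\ell_\nu,v^\ell_\nu)$ are i.i.d.\ centred Gaussian, with
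\[
\Var g_\nu^\ell=\hat q_\ell:=\frac{\sigma_w^2}m\norm{\phi(g^{\ell-1})}^2+\sigma_b^2,\qquad\Cov(g_\nu^\ell,v_\nu^\ell)=\sigma_wc_{\ell-1}.
\]
By induction, all their unconditional moments are bounded uniformly in $m$. So the conditional variances of $c_\ell$ and $\hat q_{\ell+1}$ have mean $O(1/m)$. When $\hat q_\ell>0$, Gaussian integration by parts shows that the conditional mean of $c_\ell$ is $\sigma_wc_{\ell-1}\E_\xi\phi'(\sqrt{\hat q_\ell}\xi)$. The last factor is bounded and continuous in $\hat q_\ell>0$. By induction, $\hat q_\ell\to q_\ell$ and $c_L\to\chi\E\psi^2$, in probability and in mean. Thus $\E\ip fV_\mu\to\chi T$, and \eqref{eq:test} proves \eqref{eq:deeplower}.

\emph{Part (3).}
Here $K(ru,r'v)=2rr'\varrho^{\circ L}(\ip uv)$, where $\varrho(1)=1$ and $\varrho'(t)=1-\pi^{-1}\arccos t$ \cite{ChoSaul}. Since $\varrho''(t)=\pi^{-1}(1-t^2)^{-1/2}$, the even Taylor coefficients of $\varrho$ are of order $p^{-5/2}$. So $T\ge ck^{-3/2}$ in \eqref{eq:deeplower}, for an absolute constant $c>0$.

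On $[0,1]$ we have $0\le\varrho(t)-t\le C(1-t)^{3/2}$. The iterates increase, so $\varrho^{\circ L}(t)-t\le CL(1-t)^{3/2}$. The Taylor coefficients $w_p\ge0$ of $\varrho^{\circ L}$ satisfy $\sum_pw_p=\sum_ppw_p=1$, and hence
\[
\varrho^{\circ L}(t)-t=\sum_pw_p\bigl(t^p-1+p(1-t)\bigr).
\]
Every bracket is non-negative. At $t=1-2/(k+1)$, those with $p>k$ are at least one. Therefore $T_k\le CLk^{-3/2}$.

Let $k=\lfloor1/(\alpha-1)\rfloor$. Then $\alpha(1-1/k)<1$ and $\alpha>1+1/(k+1)$. Part (1) with $k$ gives the upper bound, and \eqref{eq:deeplower} with $k+1$ gives the lower bound.
\end{proof}

\end{document}
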